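\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\ot}{\,\tilde\otimes\,}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\hK}{\widehat K}
\newcommand{\hC}{\widehat C}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Sufficiency of the Matrix Normal MLE\\ in High Dimensions}
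\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A separable covariance of $p\times q$ random matrices has only $O(p^2+q^2)$ parameters, so once separability is accepted it is tempting to keep the fitted factors and discard the data. We determine what is lost by doing so. Consider $N$ centered Gaussian matrices with a separable covariance, where $(p^2+q^2)\log^2(pq)=o(pq\min(N,pq))$ and $pq/N\to\gamma\in[0,\infty]$. We prove that the Le Cam deficiency of the separable maximum likelihood estimator tends to $2\Phi(\sqrt\gamma/4)-1$. The estimator is consistent throughout this regime, but it is asymptotically sufficient if and only if $pq/N\to0$. No summary of $o(pq\min(N,pq))$ bits does better, even for well-conditioned covariances, and for these the order is sharp up to a logarithm when $\gamma>0$. For $\gamma<\infty$, we also show that the normalized factors are close in total variation to independent normalized Wishart matrices, and asymptotically independent of every matrix affine invariant test of separability.
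\end{abstract}

\section{Introduction}

Spectrograms, images and space-time measurements are usually stored as matrices, and their second-order analysis is limited by size. A sample of $N$ matrices $X_1,\ldots,X_N\in\R^{p\times q}$ consists of $Npq$ numbers, and its empirical covariance has $p^2q^2$ entries. The standard remedy is to assume that the covariance is separable,
\[
\Sigma=\Sigma_1\ot\Sigma_2,
\]
with a row factor $\Sigma_1\in\R^{p\times p}$ and a column factor $\Sigma_2\in\R^{q\times q}$. The matrix normal maximum likelihood estimator (MMLE) $\hK=\widehat\Sigma_1\ot\widehat\Sigma_2$ is cheap to compute and to store \citep{dutilleul1999}. It is also accurate for very small samples: consistency in operator norm holds once $N$ exceeds $p/q+q/p$ by logarithmic factors \citep{franks2026}.

\citet{masak2026} and \citet{sung2026} recently showed how to test the assumption when $N\asymp pq$. Their tests split the sample into two parts, the estimate $\hK$ and the whitened matrices $Y_n=\hK^{-1/2}X_n$. Up to rotations, the null distribution of the second part is free of $\Sigma_1$ and $\Sigma_2$, which permits Monte Carlo calibration. This suggests a division of labor. The whitened sample serves to check the model, and if the model is accepted, the analysis continues with $\hK$ alone.

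We ask whether this division is justified. \emph{When the covariance really is separable, can the whitened sample be thrown away?} The question matters for the storage savings that motivate separability in the first place. A small parameter does not imply a small summary of the data.

For fixed dimensions the answer is yes, since maximum likelihood estimators in regular models are asymptotically sufficient \citep{lecam1986}. In high dimensions it changes, and it does so exactly in the regime $N\asymp pq$. We measure the loss by Le Cam's deficiency, that is, the largest increase in risk over decision problems with a loss in $[0,1]$. We consider centered Gaussian data and assume that $(p^2+q^2)\log^2(pq)=o(pq\min(N,pq))$ and $pq/N\to\gamma\in[0,\infty]$. For comparable dimensions, the first condition says that $p\to\infty$ and $N/\log^2p\to\infty$. Under these assumptions we obtain three results.
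\begin{enumerate}
\item The deficiency of $\hK$ tends to
\begin{equation}\label{eq:limit}
\ell(\gamma):=2\Phi(\sqrt\gamma/4)-1,
\end{equation}
where $\Phi$ is the standard normal distribution function and $\ell(\infty)=1$. Thus the MMLE is asymptotically sufficient if and only if $N\gg pq$, which is the sample size at which the \emph{unstructured} empirical covariance becomes consistent in operator norm.
\item No summary of $o(pq\min(N,pq))$ bits has a smaller limiting deficiency, even if the spectrum of $\Sigma$ is known to lie in a fixed small interval around one. For $p\asymp q\asymp\sqrt N$, the size of an asymptotically sufficient summary is therefore at least quadratic in the number of parameters.
\item For $\gamma<\infty$, the MMLE is asymptotically independent of every matrix affine invariant statistic. In particular, a preliminary elliptical or angular test of \citet{masak2026} does not distort later inference based on $\hK$.
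\end{enumerate}

The loss comes from the observed Fisher information. Its block linking the row and column factors is small in operator norm, but it has about $p^2q^2/4$ entries, and its squared Frobenius norm is about $pq/(2N)$. The whitened sample thus tells us in which directions $\hK$ is slightly more accurate than usual. There are so many of these directions that the total effect does not vanish, and they cannot be described with few bits.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:mmle} treats the MMLE, and Section~\ref{sec:art} relates the results to earlier work. Section~\ref{sec:general} turns to arbitrary summaries, and a discussion follows. The proofs are collected in the appendix.

\section{Preliminaries}\label{sec:prelim}

We write $\langle\cdot,\cdot\rangle$ for the trace inner product, and $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and operator norms. The law of a random element is $\cL(\cdot)$, and $\TV(P,P')=\sup_E|P(E)-P'(E)|$. The positive and negative parts of a symmetric operator $M=M_+-M_-$ are both positive semi-definite. Limits are taken along sequences of triples $(N,p,q)$ with $N\to\infty$ and $p,q\ge2$, and $\lesssim$ hides absolute constants. We abbreviate
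\[
d=pq,\qquad n_0=\min(N,d),\qquad r=\frac{p^2+q^2}{Nd}.
\]

The operator $A\ot B$ maps $X\in\R^{p\times q}$ to $AXB^\top$. Let $\cG$ be the group of such operators with invertible factors, $\cG_0$ the subgroup with orthogonal factors, and $\cK$ the set of those with positive definite factors. For $\kappa\in(1,\infty)$ let $\cK_\kappa=\{\Sigma\in\cK:\kappa^{-1}I\preceq\Sigma\preceq\kappa I\}$, and put $\cK_\infty=\cK$. The group acts on a sample $\bX=(X_1,\ldots,X_N)$ one observation at a time. The empirical covariance is $S=N^{-1}\sum_nX_n\otimes X_n$.

If $N\ge\lfloor p/q+q/p\rfloor+2$, the MMLE $\hK\in\cK$ exists and is unique for almost all samples \citep{soloveychik2016,drton2021}. It is equivariant, $\hK(g\bX)=g\hK(\bX)g^\top$ for $g\in\cG$. Let $\bY=\hK^{-1/2}\bX$ be the whitened sample and $\hC$ its empirical covariance. The likelihood equations state that
\begin{equation}\label{eq:kkt}
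\tr[\hC(A\ot I)]=q\tr A,\qquad \tr[\hC(I\ot B)]=p\tr B\qquad\text{for all }A,B.
\end{equation}

We use coordinates in which the Fisher information at the identity is standardized. Let $\V_p$ be the space of symmetric $p\times p$ matrices with zero trace, and let $\V=\V_p\oplus\V_q$, with Euclidean norm $\|\cdot\|$. For $z=(x,y)\in\V$ put
\[
A_z=I+\sqrt{\tfrac{2}{Nq}}\,x,\qquad B_z=I+\sqrt{\tfrac{2}{Np}}\,y,\qquad H_z=A_z\ot B_z,
\]
and $|z|_*=\max(\|A_z-I\|_2,\|B_z-I\|_2)$. Every $K\in\cK$ has a unique representation $K=sH_z$ with $s>0$ and $A_z,B_z\succ0$.

\begin{definition}\label{def:deficiency}
A \emph{summary} $W$ is a possibly randomized function of $\bX$. Its \emph{deficiency} over $\cK_\kappa$ is
\[
\delta_\kappa(W)=\inf\sup_{\Sigma\in\cK_\kappa}\TV\big(\cL_\Sigma(\bX^\star),\cL_\Sigma(\bX)\big),
\]
where the infimum is over all Markov kernels, not depending on $\Sigma$, that generate a sample $\bX^\star$ from $W$. The summary is \emph{asymptotically sufficient} if $\delta_\kappa(W)\to0$.
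\end{definition}

Any procedure can be run on $\bX^\star$ in place of $\bX$. For a loss in $[0,1]$, this changes the risk by at most the total variation distance above. Conversely, the deficiency is the largest risk gap over all such decision problems \citep{lecam1964,torgersen1991}. We only use the first, elementary direction.

\section{The MMLE as a Summary}\label{sec:mmle}

All results concern the following model.

\smallskip
\noindent\textbf{Model 1.} The matrices $X_1,\ldots,X_N$ are i.i.d.\ $\cN(0,\Sigma)$ with $\Sigma\in\cK$.
\smallskip

The information left in the whitened sample is carried by one linear map.

\begin{definition}\label{def:R}
For a symmetric operator $C$ on $\R^{p\times q}$, define $R(C):\V_q\to\V_p$ and $M(C):\V\to\V$ by
\[
\langle x,R(C)y\rangle=\frac1{\sqrt d}\tr[(C-I)(x\ot y)],\qquad
M(C)=\begin{pmatrix}0&R(C)\\R(C)^\top&0\end{pmatrix}.
\]
\end{definition}

Expanding $H_z$ gives
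\begin{equation}\label{eq:expand}
\tfrac N2\tr(CH_z)=(\text{an affine function of }z)+\langle x,R(C)y\rangle ,
\end{equation}
and $\langle x,R(C)y\rangle=\frac12\langle z,M(C)z\rangle$. Hence $I+M(\hC)$ is the observed information for $z$ at the MMLE, while the expected information is $I$. The same map enters the elliptical statistic $T_N=\|\hC-I\|_F^2/d$ of \citet{masak2026}. Indeed, $\|R(\hC)\|_F^2$ is the part of $T_N$ that comes from products of two symmetric matrices.

\subsection{Exact Conditional Law}

\begin{definition}\label{def:Q}
The \emph{oracle law} $Q$ is the distribution of
\[
s\,\Big(\frac{p\,\Omega_1}{\tr\Omega_1}\Big)\ot\Big(\frac{q\,\Omega_2}{\tr\Omega_2}\Big),
\]
where $Nd\,s\sim\chi^2_{Nd}$ and the Wishart matrices $\Omega_1\sim\mathcal W_p(Nq,I)$ and $\Omega_2\sim\mathcal W_q(Np,I)$ are mutually independent.
\end{definition}

Under $Q$, each factor is distributed like the normalized estimate one would obtain at $\Sigma=I$ if the other factor were known. Given the whitened sample, the law of the MMLE is an explicit tilt of $Q$.

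\begin{proposition}\label{prop:exact}
Let $N\ge\lfloor p/q+q/p\rfloor+2$ and $\Sigma=I$. The conditional law of $\hK$ given $\bY$ has the $Q$-density
\[
f_\bY(sH_z)=\mathcal Z_\bY^{-1}\exp\{-s\langle x,R(\hC)y\rangle\},
\]
where $\mathcal Z_\bY$ is the normalizing constant.
\end{proposition}

\subsection{High-dimensional Sufficiency}

We impose two assumptions on the dimensions.
\begin{description}
\item[(C1)] $(p^2+q^2)\log^2(pq)=o\big(pq\min(N,pq)\big)$.
\item[(C2)] $pq/N\to\gamma\in[0,\infty]$.
\end{description}
The quantity $pq\min(N,pq)$ is the size of the sample or of its empirical covariance, whichever is smaller. So (C1) asks that passing to $\hK$ is an actual reduction, by a squared logarithmic factor. It implies $\min(p,q)\to\infty$ and $r\log^2d\to0$, and it allows $p$ and $q$ to be of different orders. Both assumptions hold, with $\gamma\in(0,\infty)$, in the regime of \citet{masak2026}, where $p/\sqrt N$ and $q/\sqrt N$ have finite positive limits.

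\begin{theorem}\label{thm:main}
Under Model 1 and Assumptions (C1)--(C2), for every fixed $\kappa\in(1,\infty]$,
\[
\delta_\kappa(\hK)\longrightarrow\ell(\gamma)=2\Phi(\sqrt\gamma/4)-1 .
\]
In particular, the MMLE is asymptotically sufficient if and only if $\gamma=0$.
\end{theorem}

The limit is attained by the following Monte Carlo scheme, whose only input is $\hK$.
\begin{enumerate}
\item Draw $N$ standard Gaussian matrices and whiten them by their own MMLE. Call the result $\bY^\star$ and its empirical covariance $\hC^\star$.
\item Draw $\zeta\sim\cN(0,M(\hC^\star)_-)$ in $\V$. Replace $\zeta$ by zero if $|\zeta|_*>1/2$.
\item Return $\bX^\star=\hK^{1/2}H_\zeta^{-1/2}\bY^\star$.
\end{enumerate}
Step 2 adds noise in the directions where a real sample with the configuration $\bY^\star$ would be less informative than average. Nothing can be done in the directions where it would be more informative, and these account for $\ell(\gamma)$.

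\begin{proposition}\label{prop:scheme}
Assume Model 1 and (C1)--(C2) with $\gamma<\infty$. The distance $\TV(\cL_\Sigma(\bX^\star),\cL_\Sigma(\bX))$ does not depend on $\Sigma\in\cK$ and is at most $\ell(\gamma)+o(1)$. If $\zeta=0$ is used in place of Step 2, the distance tends to $2\Phi(\sqrt{\gamma/8})-1$.
\end{proposition}

\subsection{Conditional Level Control}

For $\Sigma=I$ and $\zeta=0$, the distance in Proposition~\ref{prop:scheme} equals the distance between the law of $(\hK,\bY)$ and the product of its marginals. So the estimate and the whitened sample remain dependent when $0<\gamma<\infty$, and one may worry that testing with $\bY$ biases the later use of $\hK$. It does not, because the dependence is carried by the orientation of $\bY$, which the tests ignore.

Call a statistic $T$ \emph{matrix affine invariant} if $T(g\bX)=T(\bX)$ for all $g\in\cG$. Any function of the inner products $\langle Y_n,Y_m\rangle$ has this property. This includes the elliptical and angular statistics of \citet{masak2026} and the spectral statistics of \citet{sung2026}.

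\begin{theorem}\label{thm:indep}
Assume Model 1 and (C1)--(C2) with $\gamma<\infty$. Uniformly over $\Sigma\in\cK$ and over matrix affine invariant statistics $T$,
\[
\TV\Big(\cL_\Sigma\big(\Sigma^{-1/2}\hK\Sigma^{-1/2},\,T\big),\;Q\times\cL(T)\Big)\longrightarrow0 .
\]
\end{theorem}

\begin{corollary}\label{cor:pretest}
Under the same assumptions, consider a test of fixed level $\alpha<1$ that depends only on a matrix affine invariant statistic and on independent Monte Carlo draws. Uniformly over $\Sigma\in\cK$,
\[
\E_\Sigma\big|P_\Sigma(\text{reject}\mid\hK)-P_\Sigma(\text{reject})\big|\to0,
\]
and the law of $\Sigma^{-1/2}\hK\Sigma^{-1/2}$ given non-rejection is within $o(1)$ of $Q$ in total variation.
\end{corollary}

Scale-invariant Wishart-based tests and confidence sets for either factor are thus asymptotically valid, with or without the preliminary test. The introduction of \citet{masak2026} speaks of level control conditional on the estimate, while their theorems concern the unconditional level. Corollary~\ref{cor:pretest} gives an asymptotic form of the conditional statement for Gaussian data.

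\section{Connections to Prior Art}\label{sec:art}

The pair $(\hK,\hC)$ is the Kronecker-core decomposition of \citet{hoff2023}. \citet{masak2026} and \citet{sung2026} show that the spectrum of $\hC$ is ancillary under separability. Ancillarity gives neither sufficiency of $\hK$ nor independence from it, since the separable model is a curved exponential family.

The closest work on this geometry is that of \citet{mccormack2025}. For fixed dimensions, they show that efficient estimates of the normalized factors are asymptotically independent and behave like Wishart matrices. Theorem~\ref{thm:indep} gives such a statement in total variation, in growing dimensions, and jointly with the test. The available high-dimensional theory of the MMLE concerns its error rates \citep{franks2026,he2026}. The analysis of \citet{franks2026} rests on the operator norm of the off-diagonal Hessian block, which is our $R$. We use their consistency theorem, and show that sufficiency is decided by the Frobenius norm of that block. We are not aware of earlier results on the sufficiency of the MMLE in growing dimensions.

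That a maximum likelihood estimator loses information in curved families, and that the observed information recovers it, is classical \citep{fisher1934,efron1975,efron1978}. In fixed dimension this is a higher-order effect. Accordingly, \citet{hayashi2018} show that about $\frac k2\log_2N$ bits are asymptotically sufficient in a regular model with a fixed number $k$ of parameters. Section~\ref{sec:general} shows that the dependence on $k$ becomes quadratic in the separable model with $p\asymp q\asymp\sqrt N$.

Two ingredients of our proofs are borrowed. Proposition~\ref{prop:exact} is the conditional formula for transformation models \citep{fisher1934,barndorff1983}, written in coordinates that isolate the interaction of the factors. Related Haar measure calculations appear in \citet{gerard2015}. Adding noise along the negative part of a difference of information matrices is the classical way to compare Gaussian shift experiments \citep{swensen1980,torgersen1991}. We cannot simply pass to such an experiment, however. For $p\asymp q\asymp\sqrt N$, the Wishart matrices in Definition~\ref{def:Q} have order $p^3$ degrees of freedom, and they are then not close to Gaussian matrices in total variation \citep{racz2019}. We therefore work with $Q$ itself.

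\section{General Summaries}\label{sec:general}

One might hope to repair the MMLE by storing a little more, for example the spectrum of $\hC$, a few singular vectors of $R(\hC)$, or a small subsample. No such repair is possible. We measure size in bits, since a single real number can encode the entire sample. A summary has $b$ bits if it takes at most $2^b$ values.

\begin{theorem}\label{thm:bits}
Assume Model 1 and (C1)--(C2), and fix $\kappa\in(1,\infty]$.
\begin{description}
\item[(i)] Every sequence of summaries $W$ with $o(pq\min(N,pq))$ bits satisfies
\[
\liminf\delta_\kappa(W)\ge\ell(\gamma).
\]
\item[(ii)] If $\kappa<\infty$, the MMLE can be rounded to $O((p^2+q^2)\log(Npq))$ bits so that its deficiency tends to $\ell(\gamma)$.
\item[(iii)] If $\kappa<\infty$, there is an asymptotically sufficient summary with $O(pq\min(N,pq)\log(Npq))$ bits.
\end{description}
\end{theorem}

For $\gamma>0$ and $\kappa<\infty$, the best limiting deficiency is therefore the same for all budgets between the size of the rounded MMLE and a vanishing fraction of $pq\min(N,pq)$. The MMLE is an optimal compression over this whole range. Its loss can only be reduced at a cost comparable, up to a logarithm, to that of not assuming separability at all.

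The lower bound comes from a single decision problem. The statistician reports an estimate together with a weight matrix of their choice, and succeeds if the weighted squared error is below its usual value by a given margin. With the full sample, the weights can be put on the directions of high observed information. A short summary selects from a short list of weight matrices, and no member of the list is aligned with these directions. We choose a prior that makes the posterior an exactly Gaussian law restricted to a convex set. The proof then needs no contiguity, and it also covers $\gamma=\infty$.

\section{Discussion}

Under (C1), separability permits consistent estimation from far fewer than $pq$ Gaussian observations, but it permits asymptotically lossless compression to the fitted factors only when $N\gg pq$. The simulations of \citet{masak2026} use ratios $pq/N$ between $1/4$ and about $10$. For $\gamma=1/4$, $1$, $4$ and $10$, the limit \eqref{eq:limit} is about $0.10$, $0.20$, $0.38$ and $0.57$. These are values of the limit, and we give no finite-sample error bound. The deficiency is also a worst case over decision problems, so it does not contradict the good performance of the MMLE under standard estimation losses.

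Some questions remain. Assumption (C1) excludes a bounded dimension and samples close to the existence threshold. Theorem~\ref{thm:indep} is proved only for $\gamma<\infty$, and we do not know how far it extends. Finally, the exact tilt in Proposition~\ref{prop:exact} uses Gaussianity, and other elliptical laws would need a different argument.

\begin{thebibliography}{99}
\small
\bibitem[Anderson(1955)]{anderson1955} T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.}, 6, 1955.
\bibitem[Barndorff-Nielsen(1983)]{barndorff1983} O. Barndorff-Nielsen. On a formula for the distribution of the maximum likelihood estimator. \emph{Biometrika}, 70, 1983.
\bibitem[Boucheron et~al.(2013)]{blm2013} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
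\bibitem[Brascamp and Lieb(1976)]{brascamp1976} H. J. Brascamp and E. H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.}, 22, 1976.
\bibitem[Drton et~al.(2021)]{drton2021} M. Drton, S. Kuriki and P. Hoff. Existence and uniqueness of the Kronecker covariance MLE. \emph{Ann. Statist.}, 49, 2021.
\bibitem[Dutilleul(1999)]{dutilleul1999} P. Dutilleul. The MLE algorithm for the matrix normal distribution. \emph{J. Stat. Comput. Simul.}, 64, 1999.
\bibitem[Efron(1975)]{efron1975} B. Efron. Defining the curvature of a statistical problem (with applications to second order efficiency). \emph{Ann. Statist.}, 3, 1975.
\bibitem[Efron and Hinkley(1978)]{efron1978} B. Efron and D. V. Hinkley. Assessing the accuracy of the maximum likelihood estimator: observed versus expected Fisher information. \emph{Biometrika}, 65, 1978.
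\bibitem[Fisher(1934)]{fisher1934} R. A. Fisher. Two new properties of mathematical likelihood. \emph{Proc. R. Soc. Lond. A}, 144, 1934.
\bibitem[Franks et~al.(2026)]{franks2026} C. Franks, R. Oliveira, A. Ramachandran and M. Walter. Near optimal sample complexity for matrix and tensor normal models via geodesic convexity, 2026. Preprint version arXiv:2110.07583.
\bibitem[Gerard and Hoff(2015)]{gerard2015} D. Gerard and P. Hoff. Equivariant minimax dominators of the MLE in the array normal model. \emph{J. Multivariate Anal.}, 137, 2015.
\bibitem[Hayashi and Tan(2018)]{hayashi2018} M. Hayashi and V. Y. F. Tan. Minimum rates of approximate sufficient statistics. \emph{IEEE Trans. Inform. Theory}, 64, 2018.
\bibitem[He and Cheng(2026)]{he2026} H. He and G. Cheng. Tensor-normal maximum likelihood estimation at the operator-norm sample threshold. arXiv:2608.10488, 2026.
\bibitem[Hoff et~al.(2023)]{hoff2023} P. Hoff, A. McCormack and A. R. Zhang. Core shrinkage covariance estimation for matrix-variate data. \emph{J. R. Stat. Soc. B}, 85, 2023.
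\bibitem[Le Cam(1964)]{lecam1964} L. Le Cam. Sufficiency and approximate sufficiency. \emph{Ann. Math. Statist.}, 35, 1964.
\bibitem[Le Cam(1986)]{lecam1986} L. Le Cam. \emph{Asymptotic Methods in Statistical Decision Theory}. Springer, 1986.
\bibitem[Masak et~al.(2026)]{masak2026} T. Masak, M. Mayrhofer and U. Radoji\v{c}i\'c. Testing covariance separability in high dimensions. arXiv:2607.08388, 2026.
\bibitem[McCormack and Hoff(2025)]{mccormack2025} A. McCormack and P. Hoff. Information geometry and asymptotics for Kronecker covariances, 2025. Preprint version arXiv:2308.02260.
\bibitem[R\'acz and Richey(2019)]{racz2019} M. Z. R\'acz and J. Richey. A smooth transition from Wishart to GOE. \emph{J. Theoret. Probab.}, 32, 2019.
\bibitem[Soloveychik and Trushin(2016)]{soloveychik2016} I. Soloveychik and D. Trushin. Gaussian and robust Kronecker product covariance estimation: existence and uniqueness. \emph{J. Multivariate Anal.}, 149, 2016.
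\bibitem[Sung and Hoff(2026)]{sung2026} B. Sung and P. D. Hoff. Testing separability of high-dimensional covariance matrices. arXiv:2506.17463, version of July 2026.
\bibitem[Swensen(1980)]{swensen1980} A. R. Swensen. Deficiencies between linear normal experiments. \emph{Ann. Statist.}, 8, 1980.
\bibitem[Torgersen(1991)]{torgersen1991} E. Torgersen. \emph{Comparison of Statistical Experiments}. Cambridge University Press, 1991.
\bibitem[Tropp(2015)]{tropp2015} J. A. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.}, 8, 2015.
\bibitem[Vershynin(2018)]{vershynin2018} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\appendix
\section{Proofs}

By transposing the data, we may assume $p\le q$ throughout.

\subsection{Proof of Proposition~\ref{prop:exact}}

Write $K=sA\ot B$ with $\tr A=p$ and $\tr B=q$, and define
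\[
\mu(\dd K)=\frac{\dd s}{s}\,\det A^{-(p+1)/2}\,\dd A\;\det B^{-(q+1)/2}\,\dd B,
\]
where $\dd A$ and $\dd B$ are Lebesgue measures on the two trace slices. This measure is invariant under $K\mapsto gKg^\top$ for $g\in\cG$. Indeed, the invariant measure $\det\Omega^{-(p+1)/2}\dd\Omega$ on the positive definite cone is proportional to $t^{-1}\dd t\,\det A^{-(p+1)/2}\dd A$ for $\Omega=tA$. So the $A$- and $B$-parts of $\mu$ are invariant, and the action multiplies $s$ by a function of $(A,B)$. By the polar decomposition $g=K^{1/2}O$, the measure $\dd g=\mu(\dd K)\,\dd O$ is a left Haar measure on $\cG$. Here $\dd O$ is the uniform law on $\cG_0$.

On the invariant set where the MMLE exists uniquely, the measure $m(\dd\bX)=\det\hK^{-N/2}\dd\bX$ is $\cG$-invariant. Let $\widetilde m$ be the image of $m\times\dd O$ under
\[
(\bX,O)\mapsto(\hK^{1/2}O,\;O^\top\bY).
\]
For $h\in\cG$ we have $h\hK(\bX)^{1/2}=\hK(h\bX)^{1/2}O'$, where $O'\in\cG_0$ depends only on $(h,\bX)$. The map $(\bX,O)\mapsto(h\bX,O'O)$ preserves $m\times\dd O$. It multiplies the first coordinate of the image by $h$ and fixes the second. Moreover, $\widetilde m$ is finite when the first coordinate is restricted to a compact set, because $\|\bY\|_F^2=Nd$. Uniqueness of the Haar measure gives $\widetilde m=\dd g\times\nu$ for a finite measure $\nu$.

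Replacing $O$ by $OO''$ for a fixed $O''\in\cG_0$ shows that $\nu$ is $\cG_0$-invariant. Hence the image of $m$ under $(\hK,\bY)$ is $\mu\times\nu$. Since $\|\bX\|_F^2=N\tr(\hK\hC)$, the law of $(\hK,\bY)$ under $\Sigma=I$ is proportional to
\begin{equation}\label{eq:joint}
\det K^{N/2}\exp\{-\tfrac N2\tr(K\hC)\}\,\mu(\dd K)\,\nu(\dd\bY).
\end{equation}
Using $\det K=s^d\det A^q\det B^p$ and $\tr K=sd$, comparison with the chi-square and Wishart densities gives
\begin{equation}\label{eq:Q}
Q(\dd K)\propto\det K^{N/2}\exp\{-\tfrac N2\tr K\}\,\mu(\dd K).
\end{equation}
Finally, \eqref{eq:kkt} yields $\frac N2\tr(K\hC)=\frac N2\tr K+s\langle x,R(\hC)y\rangle$ for $K=sH_z$. \qed

\subsection{Auxiliary Results}

We use three known facts.
\begin{description}
\item[(F1)] There are absolute constants $c_0,c_1>0$ with the following property. If $\Sigma=I$ and $N\ge c_0(q/p)\max(\log q,\log^2p)$, the factors of the MMLE can be scaled so that $\|\widehat\Sigma_i^{-1}-I\|_2\lesssim\sqrt{q/(Np)}\log p$ for $i=1,2$, with probability at least $1-e^{-c_1p}$. This is the matrix normal spectral error theorem of \citet{franks2026}. Under (C1), it gives $\|\widehat\Sigma_i-I\|_2=o_p(1)$.
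\item[(F2)] If $\Omega\sim\mathcal W_k(n,I)$, then $(\E\|\Omega/n-I\|_2^2)^{1/2}\lesssim\sqrt{k/n}+k/n$ \citep[Section 4.6]{vershynin2018}.
\item[(F3)] If a centered random vector $z$ has a density $e^{-U}$ on a convex set, with $\nabla^2U\succeq v^{-1}I$, then
\begin{equation}\label{eq:subg}
\E e^{\langle t,z\rangle}\le e^{v\|t\|^2/2}\qquad\text{for all }t.
\end{equation}
This is the variance inequality of \citet{brascamp1976}, applied to the exponential tilts of the law.
\end{description}
If $z=(x,y)\in\V$ satisfies \eqref{eq:subg}, then $1/4$-nets of the unit spheres give $\E\|x\|_2\lesssim\sqrt{vp}$ and $\E\|y\|_2\lesssim\sqrt{vq}$. Therefore
\begin{equation}\label{eq:net}
\E|z|_*\lesssim\sqrt{vr}.
\end{equation}

Put $V(z)=-\frac N2\log\det H_z$. Then $V(0)=0$ and $\nabla V(0)=0$. The second derivative in the direction $(x',y')$ is $\tr[(A_z^{-1}x')^2]+\tr[(B_z^{-1}y')^2]$, so for $|z|_*<1$,
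\begin{equation}\label{eq:hess}
(1+|z|_*)^{-2}I\preceq\nabla^2V(z)\preceq(1-|z|_*)^{-2}I .
\end{equation}

Below, $S_0$ is the empirical covariance of standard Gaussian matrices $Z_1,\ldots,Z_N$, and $\sigma^2=d/(2N)$.

\begin{lemma}\label{lem:R}
Assume (C1). Let $g=g_1\ot g_2$ be random, possibly dependent on $S_0$, with $\|g_i-I\|_2=o_p(1)$. Then $C=gS_0g^\top$ satisfies $\|R(C)\|_2=o_p(1)$,
\[
\|R(C)-R(S_0)\|_F=o_p(1+\sigma),\qquad\|R(C)\|_F=\sigma+o_p(1+\sigma).
\]
\end{lemma}

\begin{proof}
Let $\bar R$ be defined like $R(S_0)$, but on all symmetric matrices. For a symmetric operator $G$, the variance of $\tr(GS_0)$ is $2\|G\|_F^2/N$. Summing over orthonormal bases shows that $\E\|\bar R\|_F^2$ and $\E\|R(S_0)\|_F^2$ both equal $(1+o(1))\sigma^2$. As a function of the $d\times N$ Gaussian data matrix $\mathbf Z$, the norm $\|R(S_0)\|_F$ has a gradient of length at most $2\|\mathbf Z\|_2/(N\sqrt d)$. By the Gaussian Poincar\'e inequality, its variance is $\lesssim(N+d)/(N^2d)\to0$. Hence $\|R(S_0)\|_F=\sigma+o_p(1+\sigma)$.

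Next, $\bar R=(N\sqrt d)^{-1}\sum_n(\Psi_n-\E\Psi_n)$, where $\Psi_n(y)=Z_nyZ_n^\top$ and $\E\|\Psi_n\|_2^2\le\E\|Z_n\|_2^4\lesssim p^2+q^2$. For fixed $k\times l$ matrices $\Psi_n$ and random signs $\epsilon_n$, we have $\E\|\sum\epsilon_n\Psi_n\|_2\le\{2\log(k+l)\sum\|\Psi_n\|_2^2\}^{1/2}$ \citep[Theorem 4.1.1]{tropp2015}. Symmetrization therefore gives $\E\|\bar R\|_2\lesssim\sqrt{r\log d}\to0$.

Finally, for $(x,y)\in\V$,
\[
\langle x,R(C)y\rangle=\langle g_1^\top xg_1,\bar R(g_2^\top yg_2)\rangle+d^{-1/2}\langle g_1g_1^\top-I,x\rangle\langle g_2g_2^\top-I,y\rangle .
\]
The maps $x\mapsto g_1^\top xg_1$ and $y\mapsto g_2^\top yg_2$ differ from the identity by $o_p(1)$ in operator norm. The last term is a rank one form of norm at most $\|g_1g_1^\top-I\|_2\|g_2g_2^\top-I\|_2=o_p(1)$. The claims follow.
\end{proof}

\begin{lemma}\label{lem:clt}
Assume (C1). Let $\Gamma$ be deterministic symmetric operators on $\V$ with $\|\Gamma\|_2\to0$ and $\|\Gamma\|_F^2\to v\in[0,\infty)$. If $sH_z\sim Q$, then $\langle z,\Gamma z\rangle-\tr\Gamma$ converges in law to $\cN(0,2v)$. Moreover, $\|x\|_F=O_p(p)$ and $\|y\|_F=O_p(q)$.
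\end{lemma}

\begin{proof}
We use Stein's method. Put $n_1=Nq$, $n_2=Np$ and $E_i=\Omega_i/n_i-I$, and let a superscript $\circ$ denote the traceless part. The vector $\bar z=(\sqrt{n_1/2}\,E_1^\circ,\sqrt{n_2/2}\,E_2^\circ)$ is centered with identity covariance. Its two blocks differ from those of $z$ by the scalar factors $\tr\Omega_i/(Nd)=1+O_p((Nd)^{-1/2})$, which gives the last claim. Each of the four block terms of $\langle\bar z,\Gamma\bar z\rangle$ has expected modulus at most the nuclear norm of $\Gamma$, which is $O(q)$. Thus $\langle z,\Gamma z\rangle-\langle\bar z,\Gamma\bar z\rangle=O_p(\sqrt r)$, and it suffices to study $F=\langle\bar z,\Gamma\bar z\rangle-\tr\Gamma$.

Write $\Omega_i=\mathbf Z_i\mathbf Z_i^\top$ with standard Gaussian $\mathbf Z_i$. For $a=(a_1,a_2)\in\V$, Gaussian integration by parts along the vector fields $a_i\mathbf Z_i$ gives
\[
\E[\langle\bar z,a\rangle\phi(\bar z)]=\E\langle\nabla\phi(\bar z),\tau a\rangle,\qquad(\tau a)_i=a_i+\tfrac12(a_iE_i+E_ia_i)^\circ .
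\]
Take $\phi=\langle\Gamma\bar z,a\rangle\psi(F)$ and sum over an orthonormal basis of $\V$. This yields
\begin{equation}\label{eq:stein}
\E[F\psi(F)]=\E[\langle\Gamma,\tau-I\rangle\psi(F)]+2\E[\langle\Gamma\bar z,\tau\Gamma\bar z\rangle\psi'(F)].
\end{equation}
The map $a_1\mapsto a_1E_1$ has Frobenius norm at most $\sqrt p\|E_1\|_F$, and similarly for the second block. Hence $\langle\Gamma,\tau-I\rangle=\langle J_1,E_1\rangle+\langle J_2,E_2\rangle$ for deterministic matrices with $\|J_1\|_F^2\le p\|\Gamma\|_F^2$ and $\|J_2\|_F^2\le q\|\Gamma\|_F^2$. Its second moment is at most $2r\|\Gamma\|_F^2$.

By (F2), $\E\|\tau-I\|_2^2\lesssim r$. Each $\langle\bar z,a\rangle$ is a centered Gaussian quadratic form, so its fourth moment is $\lesssim\|a\|^4$. Minkowski's inequality gives $\E\|\Gamma\bar z\|^4\lesssim\|\Gamma\|_F^4$, and therefore
\[
\E|\langle\Gamma\bar z,(\tau-I)\Gamma\bar z\rangle|\lesssim\sqrt r\,\|\Gamma\|_F^2 .
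\]
With $\psi(F)=F$, identity \eqref{eq:stein} now shows that $\E F^2\lesssim\|\Gamma\|_F^2$ for every symmetric $\Gamma$. Applied to $\Gamma^2$, this gives $\|\Gamma\bar z\|^2\to v$ in $L^2$, since $\|\Gamma^2\|_F\le\|\Gamma\|_2\|\Gamma\|_F\to0$. With $\psi(F)=e^{itF}$, the characteristic function $\varphi$ of $F$ therefore satisfies $\varphi'(t)=-2vt\varphi(t)+o(1)$, locally uniformly in $t$. Hence $\varphi(t)\to e^{-vt^2}$.
\end{proof}

Suppose now that $\gamma<\infty$ and $\Sigma=I$. By (F1), there is a deterministic $\epsilon\to0$ such that $\hK$ lies in
\[
\mathcal U=\{sH_z:|s-1|\le\epsilon,\ |z|_*\le\epsilon\}
\]
with probability tending to one. Write $R=R(\hC)$ and $M=M(\hC)$. Call a deterministic sequence of whitened samples \emph{regular} if $\mathcal Z_\bY<\infty$ and
\[
\int_{\mathcal U}f_\bY\,\dd Q\to1,\qquad\|R\|_2\to0,\qquad\|R\|_F^2\to\gamma/2 .
\]
These quantities are $\cG_0$-invariant. For the random $\bY$, the three limits hold in probability, by (F1) and Lemma~\ref{lem:R} with $g=\hK^{-1/2}$. Every subsequence thus has a further subsequence along which $\bY$ is almost surely regular. To bound the limit of the expectation of a bounded function of $\bY$, it is therefore enough to consider regular sequences. We write $o_Q(1)$ for a term that tends to zero in $Q$-probability.

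\begin{lemma}\label{lem:lan}
Along a regular sequence, $\log f_\bY=-\langle x,Ry\rangle-\gamma/4+o_Q(1)$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:clt} with $\Gamma=M/2$ shows that $\langle x,Ry\rangle$ converges in law to $\cN(0,\gamma/2)$. Since $s=1+o_Q(1)$, it remains to show that $\mathcal Z_\bY\to e^{\gamma/4}$. Fatou's lemma gives the lower bound. By regularity,
\[
\mathcal Z_\bY\le(1+o(1))\,\E_Q[e^{-s\langle x,Ry\rangle}\mid\mathcal U].
\]
Given $\mathcal U$, the variables $s,x,y$ are independent, and $x,y$ are centered by rotation invariance. Their densities are proportional to $\det A_z^{(Nq-p-1)/2}$ and $\det B_z^{(Np-q-1)/2}$ on convex sets. By \eqref{eq:hess} and (F3), both satisfy \eqref{eq:subg} with some $v\to1$. Let $w$ be an independent standard Gaussian vector in $\V_p$. Conditionally on $\mathcal U$ and $s$,
\[
\E e^{-s\langle x,Ry\rangle}\le\E e^{vs^2\|Ry\|_F^2/2}=\E e^{\sqrt v\,s\langle w,Ry\rangle}\le\E e^{v^2s^2\|R^\top w\|_F^2/2}.
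\]
The last expression equals $\det(I-v^2s^2RR^\top)^{-1/2}$, which tends to $e^{\gamma/4}$ uniformly in $|s-1|\le\epsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:indep}}

By equivariance we may take $\Sigma=I$. The law of $\bY$ is then $\cG_0$-invariant, and $T$ is a $\cG_0$-invariant function of $\bY$. So the conditional $Q$-density of $\hK$ given $T$ is $\E[\bar f_\bY\mid T]$, where $\bar f_\bY=\int f_{O\bY}\,\dd O$. It suffices to prove that $\|\bar f_\bY-1\|_{L^1(Q)}\to0$ along regular sequences.

Fix $k$, and let $O_1,\ldots,O_k$ be independent and uniform on $\cG_0$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\|\bar f_\bY-1\|_{L^1(Q)}\le\E\Big\|\frac1k\sum_{j=1}^kf_{O_j\bY}-1\Big\|_{L^1(Q)}.
\end{equation}
Put $R_j=R(O_j\hC O_j^\top)$. The group $\cG_0$ acts irreducibly on $\V_p\otimes\V_q$, so the second moment operator of $R_j$ is a multiple of the identity. For $i\ne j$, this gives
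\[
\E\langle R_i,R_j\rangle^2=\frac{\|R\|_F^4}{\dim\V_p\,\dim\V_q}\to0 .
\]
Passing to subsequences again, we may fix rotations for which all these inner products tend to zero.

Each sequence $O_j\bY$ is regular. By Lemmas~\ref{lem:clt} and~\ref{lem:lan} and the Cram\'er--Wold device, the $k$ densities $f_{O_j\bY}$ converge jointly in law under $Q$. The limits are independent lognormal variables with mean one and variance $e^{\gamma/2}-1$. The densities are nonnegative and also have mean one, so they are uniformly integrable. The upper limit of \eqref{eq:jensen} is thus at most $\{(e^{\gamma/2}-1)/k\}^{1/2}$. Letting $k\to\infty$ finishes the proof. \qed

\paragraph{Proof of Corollary~\ref{cor:pretest}.}
By Theorem~\ref{thm:indep}, the joint law of $\Sigma^{-1/2}\hK\Sigma^{-1/2}$ and the rejection indicator is within $o(1)$ of a product law with first marginal $Q$. Both claims follow, because non-rejection has probability at least $1-\alpha$. \qed

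\subsection{Proof of Proposition~\ref{prop:scheme}}

\emph{Step 1: reduction to conditional densities.} Step 2 of the scheme commutes with $\cG_0$, so $\mathbf U=H_\zeta^{-1/2}\bY^\star$ has a $\cG_0$-invariant law. For $g\in\cG$, the law of $g\mathbf U$ then depends only on $gg^\top$. By equivariance of $\hK$, the law of $\bX^\star$ under $\Sigma$ is that of $\Sigma^{1/2}\bX^\star$ under $I$. We may therefore take $\Sigma=I$. By Theorem~\ref{thm:indep}, we may also replace the input $\hK$ by $K\sim Q$, at a cost of $o(1)$.

Put $K'=H_\zeta^{-1/2}KH_\zeta^{-1/2}$. The operator $K^{1/2}H_\zeta^{-1/2}$ equals $K'^{1/2}$ multiplied from the left by an element of $\cG_0$. The laws of $\bX^\star$ and $\bX$ are $\cG_0$-invariant. So, with an independent uniform $O$, they are the laws of $OK'^{1/2}\bY^\star$ and $O\hK^{1/2}\bY$. Let $f^\star_\bY$ be the $Q$-density of $K'$ given $\bY^\star=\bY$. The distance in question is at most
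\begin{equation}\label{eq:affinity}
1-\E\int\min(f_\bY,f_\bY^\star)\,\dd Q+o(1).
\end{equation}

If $\zeta=0$, then $f_\bY^\star=1$, and \eqref{eq:affinity} holds with equality because $\bX\mapsto(\hK,\bY)$ is a bijection. For $F\sim\cN(0,v)$ we have
\begin{equation}\label{eq:gauss}
\E\min(1,e^{F-v/2})=2\Phi(-\sqrt v/2).
\end{equation}
Lemma~\ref{lem:lan} and $v=\gamma/2$ give the second claim of the proposition.

\emph{Step 2: the density after adding noise.} Fix a regular sequence, and write $\zeta=(\zeta_1,\zeta_2)$. By \eqref{eq:Q} and the invariance of $\mu$, the $Q$-density of $K'$ for a fixed $\zeta$, evaluated at $sH_z$, is
\[
\det H_\zeta^{N/2}\exp\{-\tfrac N2\tr[sH_z(H_\zeta-I)]\}=\exp\{-\tfrac12\|\zeta\|^2-s\langle z,\zeta\rangle-\mathcal E\},
\]
where
\[
\mathcal E=V(\zeta)-\tfrac12\|\zeta\|^2+\frac{2s}{Nd}\langle x,\zeta_1\rangle\langle y,\zeta_2\rangle .
\]
Let $D=M_-(I+M_-)^{-1}$. Integrating over $\zeta\sim\cN(0,M_-)$ and completing the square, we obtain
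\begin{equation}\label{eq:fstar}
f^\star_\bY(sH_z)\ge\det(I+M_-)^{-1/2}\,e^{s^2\langle z,Dz\rangle/2}\;\E'\big[e^{-\mathcal E}\,1\{|\zeta|_*\le1/2\}\big].
\end{equation}
Under $\E'$, $\zeta=-sDz+D^{1/2}w$ with a standard Gaussian $w$.

We bound $\mathcal E$ under the joint law of $sH_z\sim Q$ and $w$. The operator $D$ has rank at most $p^2$, and $\|D\|_F\le\|R\|_F=O(1)$. Hence $\tr D=O(p)$. Lemma~\ref{lem:clt} for $D^2$ gives $\|Dz\|=O_p(1)$, and so $\|\zeta\|^2=O_p(p)$. By \eqref{eq:net} and $r\ge q/(Np)$,
\[
|\zeta|_*=O_p\big((Np)^{-1/2}\big)+O_p\big(\sqrt{r\|D\|_2}\big)=o_p(\sqrt r).
\]
Since $p^2r\le2d/N=O(1)$, inequality \eqref{eq:hess} gives
\[
V(\zeta)-\tfrac12\|\zeta\|^2=O_p(|\zeta|_*\|\zeta\|^2)=o_p(1).
\]
The last term of $\mathcal E$ is bounded by $2s\|x\|_F\|y\|_F\|\zeta\|^2/(Nd)=O_p(p/N)=o_p(1)$. The expectation in \eqref{eq:fstar} is thus at least $1-o_Q(1)$.

\emph{Step 3: the limit.} Put $F_\pm=\frac12(\langle z,M_\pm z\rangle-\tr M_\pm)$. The nonzero eigenvalues of both $M_+$ and $M_-$ are the nonzero singular values of $R$, and $\langle M_+,M_-\rangle=0$. By Lemma~\ref{lem:clt}, $(F_+,F_-)$ converges in law to a pair $(\xi_+,\xi_-)$ of independent $\cN(0,\gamma/4)$ variables. Furthermore,
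\[
\log\det(I+M_-)=\tr D+\gamma/4+o(1),\qquad\|D-M_-\|_F\to0,
\]
and $(s^2-1)\langle z,Dz\rangle=O_p(p/\sqrt{Nd})=o_p(1)$. From \eqref{eq:fstar} and Lemmas~\ref{lem:clt} and~\ref{lem:lan},
\[
\log f_\bY^\star\ge F_--\gamma/8+o_Q(1),\qquad\log f_\bY=F_--F_+-\gamma/4+o_Q(1).
\]
Fatou's lemma and \eqref{eq:gauss} give
\[
\liminf\int\min(f_\bY,f^\star_\bY)\,\dd Q\ge\E e^{\xi_--\gamma/8}\;\E\min(1,e^{-\xi_+-\gamma/8})=2\Phi(-\sqrt\gamma/4).
\]
Inserting this into \eqref{eq:affinity} proves the first claim. \qed

\subsection{Proof of Theorem~\ref{thm:bits}(i)}

We first show that a short list of operators cannot be aligned with $S_0-I$.

\begin{lemma}\label{lem:list}
Let $n_0\to\infty$. If $G_1,\ldots,G_J$ are deterministic symmetric operators with $\|G_j\|_F\le2$ and $\log J=o(dn_0)$, then
\[
\max_j|\tr[G_j(S_0-I)]|=o_p(d/\sqrt N).
\]
\end{lemma}

\begin{proof}
Fix $\theta\in(0,1)$ and let $k=\lceil\theta n_0\rceil$. Split $G_j=G_j'+G_j''$, where $G_j'$ keeps the $k$ eigenvalues of largest modulus. The nuclear norm of $G_j'$ is at most $2\sqrt k$. By (F2), $\E\|S_0-I\|_2\lesssim d/\sqrt{Nn_0}$. So, eventually,
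\[
\E\max_j|\tr[G_j'(S_0-I)]|\lesssim\sqrt\theta\,d/\sqrt N .
\]
For the remainder, $\|G_j''\|_2\le2/\sqrt k$. Bernstein's inequality for Gaussian quadratic forms \citep[Chapter 2]{blm2013} gives
\[
P\Big(|\tr[G_j''(S_0-I)]|>4\sqrt{t/N}+\frac{4t}{N\sqrt k}\Big)\le2e^{-t}.
\]
For $t=\theta dn_0$, the threshold is at most $8\sqrt\theta\,d/\sqrt N$, and $2Je^{-t}\to0$. Since $\theta$ is arbitrary, the lemma follows.
\end{proof}

There is nothing to prove for $\gamma=0$, so let $\gamma\in(0,\infty]$. Then $\sigma$ is bounded away from zero.

\emph{Step 1: the prior.} Put $\varepsilon=r^{1/4}$, $c=1+4\varepsilon$ and $\cT=\{z\in\V:|z|_*\le\varepsilon\}$. Let $\Sigma=H_z^{-1}$, where $z$ has the prior
\[
\pi(\dd z)\propto\exp\{V(z)-\tfrac c2\|z\|^2\}\,1_\cT(z)\,\dd z .
\]
Eventually, all these covariances belong to $\cK_\kappa$. The prior is centered by rotation invariance, and by \eqref{eq:hess} its potential has Hessian at least $\varepsilon I$. By (F3) and \eqref{eq:net}, $\E_\pi|z|_*\lesssim\sqrt{r/\varepsilon}=\varepsilon^{3/2}$. Hence $\pi(\cT/2)\to1$.

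Probabilities below refer to the joint law of $z$ and $\bX$. We have $S=H_z^{-1/2}S_0H_z^{-1/2}$, so Lemma~\ref{lem:R} applies. With $M=M(S)$, it gives
\begin{equation}\label{eq:Mfacts}
\|M\|_2=o_p(1),\quad\|M_\pm\|_F=\sigma(1+o_p(1)),\quad\|M-M(S_0)\|_F=o_p(\sigma).
\end{equation}

\emph{Step 2: the posterior.} By \eqref{eq:expand}, the log-likelihood is $-V(z)-\frac12\langle z,Mz\rangle$ plus an affine function of $z$. The term $V$ cancels against the prior. On the event $\|M\|_2\le1/2$, the posterior is therefore a Gaussian law
\[
\cN_\bX=\cN(m_\bX,\Lambda),\qquad\Lambda=(cI+M)^{-1}\preceq2I,
\]
conditioned on $\cT$.

The conditioning is negligible. Since $\pi(\cT/2)\to1$, with probability tending to one the posterior mass of $\cT/2$ is at least $1/2$. This means that $\cN_\bX(\cT)\le2\Phi(t)$, where $\Phi(t):=\cN_\bX(\cT/2)$. As $|z|_*\le\|z\|/\sqrt N$, the set $\cT$ contains the Euclidean neighborhood of $\cT/2$ of radius $\rho=\varepsilon\sqrt N/2$. Here $\rho\to\infty$ because $r\ge2/N$. The Gaussian isoperimetric inequality \citep[Chapter 10]{blm2013} gives
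\[
\Phi(t+\rho/\sqrt2)\le\cN_\bX(\cT)\le2\Phi(t).
\]
The ratio $\Phi(t+1)/\Phi(t)$ is decreasing and exceeds $2$ at $t=-1$. So $t>-1$ once $\rho\ge\sqrt2$, and $\cN_\bX(\cT)\ge\Phi(\rho/\sqrt2-1)\to1$. The posterior is thus within $o_p(1)$ of $\cN_\bX$ in total variation.

\emph{Step 3: the decision problem.} By \eqref{eq:Mfacts}, there is a deterministic $\eta\to0$ such that $\|M_+\|_2\le\eta\|M_+\|_F$ with probability tending to one. An action is a pair $(a,\Gamma)$ with $a\in\V$, $\Gamma\succeq0$, $\|\Gamma\|_F=1$ and $\|\Gamma\|_2\le\eta$. It \emph{succeeds} if
\[
\langle z-a,\Gamma(z-a)\rangle\le c^{-1}\tr\Gamma-\sigma/2 .
\]
By the inequality of \citet{anderson1955}, the $\cN_\bX$-probability of success is largest for $a=m_\bX$. For this choice, the left-hand side is a weighted sum of independent $\chi_1^2$ variables with mean $\tr(\Gamma\Lambda)$. The weights are at most $2\eta$, and their squares sum to $1+o_p(1)$. Moreover,
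\[
\|\Lambda-c^{-1}I+M\|_F=\|(I-c^{-1}\Lambda)M\|_F=o_p(\sigma).
\]
By the Berry--Esseen theorem and Step 2, the posterior probability of success is therefore at most
\begin{equation}\label{eq:success}
\Phi\Big(\frac{\langle\Gamma,M\rangle-\sigma/2+o_p(\sigma)}{\sqrt2}\Big)+o_p(1),
\end{equation}
with equality for $a=m_\bX$. The error terms are uniform over the actions.

\emph{Step 4: the two success probabilities.} Given the full sample, choose $a=m_\bX$ and $\Gamma=M_+/\|M_+\|_F$ whenever this is a well-defined action, and any fixed action otherwise. Then $\langle\Gamma,M\rangle=\sigma(1+o_p(1))$. By \eqref{eq:success}, the success probability tends to $\lim\Phi(\sigma/\sqrt8)=\Phi(\sqrt\gamma/4)$.

Now consider any sequence of rules based on $W$. Randomization cannot increase the supremum of the Bayes success probability, so we may take the rules to be deterministic. Such a rule uses $J$ fixed weights $\Gamma_1,\ldots,\Gamma_J$, with $\log J=o(dn_0)$. By Definition~\ref{def:R},
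\[
\langle\Gamma_j,M(S_0)\rangle=d^{-1/2}\tr[G_j(S_0-I)],
\]
where $G_j$ is twice the off-diagonal block of $\Gamma_j$, viewed as a linear combination of operators $x\ot y$. In particular, $\|G_j\|_F\le2$. Lemma~\ref{lem:list} and \eqref{eq:Mfacts} give $\max_j|\langle\Gamma_j,M\rangle|=o_p(\sigma)$. Since $W$ is independent of $z$ given $\bX$, the bound \eqref{eq:success} applies to the chosen action. The success probability is thus at most $\Phi(-\sqrt\gamma/4)+o(1)$.

Finally, the full-sample rule applied to a sample $\bX^\star$ generated from $W$ is a rule based on $W$. Hence
\[
\delta_\kappa(W)\ge\Phi(\sqrt\gamma/4)-\Phi(-\sqrt\gamma/4)-o(1)=\ell(\gamma)-o(1),
\]
as claimed. \qed

\subsection{Proof of Theorem~\ref{thm:main} and of Theorem~\ref{thm:bits}(ii)--(iii)}

We use a rounding argument. Suppose that an observation has densities $h_\Sigma$ with respect to a fixed measure. Suppose also that there are finitely many disjoint cells of finite measure such that, uniformly in $\Sigma$, their union has probability $1-o(1)$ and $\log h_\Sigma$ varies by $o(1)$ within each cell. Record the label of the cell, with one extra label for the complement, and redraw from the fixed measure conditioned on the cell. On the cells, the resulting density is at least $(1-o(1))h_\Sigma$. So the observation can be regenerated from its label with total variation error $o(1)$.

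Let $\kappa<\infty$, and allow constants to depend on $\kappa$. By (F1) and equivariance, $\hK\in\cK_{2\kappa}$ with probability tending to one, uniformly over $\cK_\kappa$. For $K=sH_z\in\cK_{2\kappa}$, the number $s$ and the entries of $A_z$ and $B_z$ are bounded by $4\kappa^2$. Partition $\cK_{2\kappa}$ by a grid of mesh $(Nd)^{-3}$ in these coordinates. The label $W$ of $\hK$ has $O((p^2+q^2)\log(Nd))$ bits, and two points of the same cell satisfy $\|K-K'\|_2=O((Nd)^{-2})$.

By \eqref{eq:joint}, the $\mu$-density of $\hK$ under $\Sigma$ is proportional to
\[
\int\det K^{N/2}\exp\{-\tfrac N2\tr(\Sigma^{-1/2}K\Sigma^{-1/2}\hC)\}\,\nu(\dd\bY).
\]
Since $\hC\succeq0$ and $\tr\hC=d$, the logarithm of the integrand varies by $O(Nd\,\|K-K'\|_2)=o(1)$ within a cell, uniformly in $\bY$. The rounding argument gives
\begin{equation}\label{eq:round}
\delta_\kappa(\hK)\le\delta_\kappa(W)\le\delta_\kappa(\hK)+o(1).
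\end{equation}

If $\gamma>0$, then $N=O(d)$, so $W$ has $o(dn_0)$ bits by (C1). Theorem~\ref{thm:bits}(i) and \eqref{eq:round} give $\liminf\delta_\kappa(\hK)\ge\ell(\gamma)$. This bound is trivial for $\gamma=0$, and it extends to $\kappa=\infty$ because $\delta_\kappa$ increases with $\kappa$. The matching upper bound is Proposition~\ref{prop:scheme} for $\gamma<\infty$, and it is trivial for $\gamma=\infty$. This proves Theorem~\ref{thm:main}, and \eqref{eq:round} then proves Theorem~\ref{thm:bits}(ii).

For part (iii), apply the rounding argument to $\bX$, with $\cL_I(\bX)$ as the fixed measure. Up to a constant, the log-density is $-\frac N2\tr[S(\Sigma^{-1}-I)]$. If $N<d$, round the entries of $\bX$ on the event $\|\bX\|_F\le Nd$. If $N\ge d$, round the entries of $S$ on the event $\tr S\le Nd$. By Markov's inequality, both events have probability tending to one uniformly over $\cK_\kappa$. With the mesh $(Nd)^{-3}$, the log-density varies by $O((Nd)^{-1})$ within a cell, and the label has $O(dn_0\log(Nd))$ bits. \qed

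\end{document}
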